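\documentclass[11pt,reqno]{amsart}
\usepackage{microtype}
\usepackage[dvipsnames]{xcolor}
\usepackage[colorlinks=true,linkcolor=Maroon,citecolor=OliveGreen]{hyperref}
\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label={(\arabic*)}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}

\def\R{\mathbf{R}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\numberwithin{equation}{section}

\begin{document}
\title[Shifted R\'enyi Divergence Between Gaussians]{The Value of the Shifted R\'enyi Divergence Between Two Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

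\begin{abstract}
Aggarwal \cite{agg} showed that the formula conjectured by Altschuler and Chewi \cite{ac} for the Orlicz--Wasserstein shifted R\'enyi divergence between two Gaussians fails at every order $q>1$. We determine the true value. For finite $q$ the optimal law is unique, is never Gaussian, and is characterized by a boundary value problem on the line; for $q=\infty$ the value is the root of a scalar equation. We also give closed forms that are asymptotically exact when the gap left by the deterministic shift is large or small, uniformly in all other parameters, and that determine the divergence up to an absolute constant in every case. In particular the divergence is bounded in $q$, whereas the conjectured value grows linearly.
\end{abstract}

\maketitle

\section{Introduction}

In \cite{agg}, Aggarwal disproves a conjecture of Altschuler and Chewi \cite[Conjecture B.1]{ac} on the shifted R\'enyi divergence between two Gaussians. The disproof is a first-order perturbation, so it leaves open what the divergence is, which law attains it, and by how much the conjecture errs. This note answers these three questions. We begin with the definitions.

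Let $\psi:[0,\infty)\to[0,\infty)$ be an Orlicz function, that is, a convex function vanishing exactly at $0$. The Orlicz norm of a random vector $D$ and the Orlicz--Wasserstein distance are
$$\norm{D}_\psi=\inf\{\lambda>0:\ee\,\psi(\norm{D}/\lambda)\le1\},\qquad W_\psi(\mu,\mu')=\inf_{X\sim\mu,\,Y\sim\mu'}\norm{X-Y}_\psi.$$
For $q\in[1,\infty]$ put $\theta=1-1/q$. If $q>1$ and $f=d\mu'/d\nu$, the R\'enyi divergence is $R_q(\mu'\|\nu)=\theta^{-1}\log\norm{f}_{L^q(\nu)}$. It is infinite if there is no density, and $R_1=\KL$. The shifted R\'enyi divergence, introduced in \cite{fmtt} for $W_\infty$ and in \cite{ac} for Orlicz shifts, is
$$R^{(w)}_{q,\psi}(\mu\|\nu)=\inf\{R_q(\mu'\|\nu):W_\psi(\mu,\mu')\le w\}.$$
We call the laws $\mu'$ in this infimum \emph{feasible}. Throughout, $\mu=N(x,\sigma^2I_d)$, $\nu=N(0,\sigma^2I_d)$, and
$$V_q=R^{(w)}_{q,\psi}(\mu\|\nu),\qquad m=\norm{x},\qquad s=w\,\psi^{-1}(1),\qquad \delta=m-s.$$
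We assume $0<s<m$, since $\mu$ is the only feasible law when $s=0$ and $V_q=0$ when $s\ge m$. Translating $\mu$ a distance $s$ toward the origin is feasible and leaves a \emph{gap} $\delta$ between the means, so $V_q\le q\delta^2/(2\sigma^2)$. The conjecture was that equality holds for $\psi_2(t)=e^{t^2}-1$. The best previous result that we know of is the following.

\begin{theorem*}[\cite{agg}, Theorems 4 and 8]
For every Orlicz function, $V_1=\delta^2/(2\sigma^2)$. For $\psi=\psi_2$ and $1<q<\infty$, $V_q<q\delta^2/(2\sigma^2)$.
\end{theorem*}

We first solve the minimization exactly, for $q=\infty$ in Theorem~\ref{thm:inf} and for $1<q<\infty$ in Theorem~\ref{thm:exact}. Both results hold for every continuously differentiable $\psi$ with $\psi'(0)=0$, which covers $\psi_2$ and the distances $W_p$ with $1<p<\infty$. These answers are implicit, so for $\psi=\psi_2$ we go on to prove explicit estimates. Put
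$$r=\min\{\sigma,w/\sqrt2\}.$$
Theorem~\ref{thm:large} states that for all values of the parameters
\begin{equation}\label{eq:intro1}
\frac{\delta^2}{2\big(\sigma^2-\theta(\sigma-r)^2\big)}\ \le\ V_q\ \le\ \frac{(\delta+4r)^2}{2\big(\sigma^2-\theta(\sigma-r)^2\big)}.
\end{equation}
The lower bound is an equality at $q=1$, and its constant is optimal for each $(q,w,\sigma)$. As $\delta/r\to\infty$, the conjectured value is too large by the factor $q-(q-1)(1-r/\sigma)^2$, which equals $q$ once $w\ge\sqrt2\,\sigma$. In the opposite limit $\delta/r\to0$, Theorem~\ref{thm:small} gives, with $\Lambda=\sqrt{2\log(r/\delta)}$,
\begin{equation}\label{eq:intro2}
V_q=\big(1+O(1/\Lambda)\big)\cdot
\begin{cases}
\dfrac{q\delta^2}{2\sigma^2}&\text{if }q\delta\Lambda\le\sigma,\\[8pt]
\dfrac{\delta}{\sigma\Lambda}-\dfrac1{2q\Lambda^2}&\text{if }q\delta\Lambda>\sigma.
\end{cases}
\end{equation}
Together these show that $V_q$ grows linearly in $q$ up to an explicit order $q_*$ and then saturates (Corollary~\ref{cor:all}):
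\begin{equation}\label{eq:intro3}
V_q\asymp\min\{q,q_*\}\,\frac{\delta^2}{\sigma^2},\qquad q_*=\frac\sigma r+\frac{\sigma}{\delta\sqrt{\log(e+r/\delta)}}.
\end{equation}
Here and below, the constants implied by $O(\cdot)$ and $\asymp$ are absolute.

The idea of spending part of the budget on a contraction is taken from \cite{agg}, although we show that Gaussian competitors such as those used there cannot in general reach the constant in \eqref{eq:intro1}. Related infimal convolutions appear in \cite{bpdkr}, for R\'enyi divergences and integral probability metrics, and in \cite{bbkrz}, where the optimal law for $\KL$ and the quadratic cost between Gaussians is itself Gaussian.

We close the introduction with two standard facts. Write $\gamma=N(0,1)$, let $\varphi$ and $\Phi$ be its density and distribution function, let $\bPhi=1-\Phi$, and let $Z\sim\gamma$. Put $c(v)=\psi(\norm{v}/w)$ and $u=x/m$.

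\begin{lemma}\label{lem:reduce}
\leavevmode
\begin{enumerate}
\item A law $\mu'$ is feasible if and only if $\ee\,c(X-Y)\le1$ for some coupling $X\sim\mu$, $Y\sim\mu'$. The feasible laws form a convex, weakly closed set.
\item For given $q$ and $\psi$, the value $V_q$ depends only on $m/\sigma$ and $w/\sigma$.
\item If $d=\sigma=1$ and $x=m$, the coupling in \textup{(1)} can be taken to be $X=m+Z$, $Y=T(Z)$ with $T$ nondecreasing. Moreover $\ee Y\ge\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\mu'$ is feasible, choose couplings with $\ee\,\psi(\norm{X-Y}/(w+1/n))\le1$. They are tight, and any weak limit point satisfies $\ee\,c(X-Y)\le1$ by lower semicontinuity and monotone convergence. The converse is immediate. The same compactness argument gives closedness, and mixing couplings gives convexity.

For (2), rescale so that $\sigma=1$. Projecting onto $u$ preserves feasibility and does not increase $R_q$, by data processing. Conversely, the product of a feasible law on $\R u$ with the standard Gaussian on $u^\perp$ is feasible and has the same divergence.

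For (3), the monotone coupling on the line minimizes $\ee\,c(X-Y)$ for every convex $c\ge0$ \cite[Theorem 2.9]{san}. By Jensen, $c(m-\ee Y)\le1=c(s)$, so $\ee Y\ge\delta$.
\end{proof}

From now on we take $d=\sigma=1$ and $x=m$, so that $\nu=\gamma$. To recover \eqref{eq:intro1}--\eqref{eq:intro3}, divide $\delta$ and $r$ by $\sigma$. We write $\norm{\cdot}_p$ for the norm of $L^p(\gamma)$, and $R_q(Y)$ for $R_q(\operatorname{law}(Y)\|\gamma)$. By H\"older's inequality, for $q>1$ and $g\ge0$,
\begin{equation}\label{eq:holder}
\log\ee\,g(Y)\le\theta R_q(Y)+\log\norm{g}_{1/\theta}.
\end{equation}

\begin{lemma}[see \cite{veh}]\label{lem:gauss}
Let $1<q<\infty$, $a\in\R$ and $\tau>0$. If $\theta\tau^2<1$ then
$$R_q(a+\tau Z)=\frac{a^2}{2(1-\theta\tau^2)}-\log\tau-\frac{\log\big(1+(q-1)(1-\tau^2)\big)}{2(q-1)},$$
and otherwise $R_q(a+\tau Z)=\infty$.
\end{lemma}

\section{The case \texorpdfstring{$q=\infty$}{q=infinity}}

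In this section $\psi$ is any Orlicz function. We start with a clipping lemma that will be used at every order.

\begin{lemma}\label{lem:clip}
Let $1<q\le\infty$, let $a\ge0$, and let $Y=T(Z)$ with $T$ nondecreasing. Then
$$R_q(\min\{Y,a+Z\})\le R_q(Y)\qquad\text{and}\qquad R_q(\max\{Y,Z\})\le R_q(Y).$$
\end{lemma}

\begin{proof}
Since $R_\infty=\lim_{q\to\infty}R_q$, we may assume that $q<\infty$ and that $Y$ has a density $f\in L^q(\gamma)$. Let $F$ be its distribution function. The variable $\min\{Y,a+Z\}$ has distribution function $\max\{F(y),\Phi(y-a)\}$. Its density $\tilde f$ with respect to $\gamma$ therefore equals $e_a(y):=e^{ay-a^2/2}$ where $F(y)<\Phi(y-a)$, and equals $f$ almost everywhere else. By convexity of $t\mapsto t^q$,
$$f^q-\tilde f^q\ge q\,e_a^{q-1}(f-\tilde f)\qquad\text{a.e.}$$
The right side is $\gamma$-integrable by H\"older's inequality. Its integral is nonnegative, because $e_a^{q-1}$ is nondecreasing and $Y\ge\min\{Y,a+Z\}$. This proves the first claim. Likewise, the density $\tilde f$ of $\max\{Y,Z\}$ equals $1$ or $f$ at almost every point, so $f^q-\tilde f^q\ge q(f-\tilde f)$, and the right side integrates to zero.
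\end{proof}

Clipping $Y$ to the interval $[Z,m+Z]$ does not increase $|m+Z-Y|$, so it preserves feasibility. Hence for $q>1$ it is enough to consider feasible $Y=T(Z)$ with $Z\le Y\le m+Z$. Their distribution functions satisfy
\begin{equation}\label{eq:sandwich}
\Phi(y-m)\le F(y)\le\Phi(y)\qquad\text{for all }y.
\end{equation}

For $k\ge0$ define
$$T_k(z)=\bPhi^{-1}\big(e^{-k}\bPhi(z)\big),\qquad h_k(z)=T_k(z)-z\ge0.$$
The law of $T_k(Z)$ is $\gamma$ conditioned on a right half-line of measure $e^{-k}$, so $R_\infty(T_k(Z))=k$. The optimal law below saturates the density bound wherever mass is moved, as is known for quadratic Wasserstein projections \cite{dmsv}.

\begin{theorem}\label{thm:inf}
The value $V_\infty$ is finite and is the unique $k>0$ with
$$E(k):=\ee\,c\big((m-h_k(Z))_+\big)=1.$$
It is attained by $Y=\min\{T_k(Z),m+Z\}$.
\end{theorem}

\begin{proof}
For each $z$, $h_k(z)$ increases strictly and continuously from $0$ to $\infty$ with $k$. So $E$ is continuous, starts at $c(m)>1$, tends to $0$, and is strictly decreasing while positive. Thus the root exists and is unique.

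Suppose $Y=T(Z)$ is feasible, with $T$ nondecreasing and $R_\infty(Y)\le k$. Then
$$\bPhi(z)\le\pp(Y\ge T(z))\le e^k\bPhi(T(z)),$$
so $T\le T_k$. Therefore $|m+Z-Y|\ge(m-h_k(Z))_+$, and $E(k)\le1$. Conversely, suppose $E(k)\le1$. The variable $Y=\min\{T_k(Z),m+Z\}$ satisfies $m+Z-Y=(m-h_k(Z))_+$, so it is feasible, and $R_\infty(Y)\le k$ by Lemma~\ref{lem:clip}.
\end{proof}

\section{The case \texorpdfstring{$1<q<\infty$}{1<q<infinity}}

Fix $1<q<\infty$, and let $\psi$ be continuously differentiable with $\psi'(0)=0$. Then $c$ is convex and $C^1$ on $\R$, with $c'>0$ on $(0,\infty)$. We look for a number $\lambda>0$ and $C^1$ functions $f:\R\to(0,\infty)$ and $\Delta:\R\to\R$ such that
\begin{gather}
(f^{q-1})'=\lambda\,c'(\Delta),\qquad \big(1+\Delta'(y)\big)\,\varphi\big(y+\Delta(y)-m\big)=f(y)\varphi(y),\label{eq:ode}\\
\Delta(-\infty)=0,\qquad\Delta(+\infty)=m,\qquad\int c(\Delta)f\,d\gamma=1.\label{eq:bc}
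\end{gather}
Here $f$ will be the optimal density, and $\Delta(y)$ the distance travelled by the mass that ends at $y$. These conditions are sufficient for optimality, because $f^{q-1}$ serves as a Kantorovich potential.

\begin{lemma}\label{lem:verify}
If $(f,\Delta,\lambda)$ solves \eqref{eq:ode}--\eqref{eq:bc}, then $f\gamma$ is a feasible law that attains $V_q$.
\end{lemma}

\begin{proof}
The function $\Delta$ is bounded. By the second equation, $S(y)=y+\Delta(y)$ is an increasing diffeomorphism of $\R$ that pushes $f\gamma$ forward to $\mu$. So $f\gamma$ is a probability measure, and it is feasible by \eqref{eq:bc}. By the first equation $g=f^{q-1}$ is Lipschitz, so $f\in L^q(\gamma)$.

For fixed $v$, the function $y\mapsto g(y)+\lambda c(v-y)$ has derivative
$$\lambda\big(c'(S(y)-y)-c'(v-y)\big).$$
As $c'$ is nondecreasing, this function is smallest at $y=S^{-1}(v)$. Now let $X\sim\mu$ and $Y\sim\tilde f\gamma$, with $\tilde f\in L^q(\gamma)$ and $\ee\,c(X-Y)\le1$. Since $S^{-1}(X)\sim f\gamma$,
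$$\norm{f}_q^{q-1}\lVert\tilde f\rVert_q+\lambda\ \ge\ \ee\big[g(Y)+\lambda c(X-Y)\big]\ \ge\ \int\big(g+\lambda c(\Delta)\big)f\,d\gamma\ =\ \norm{f}_q^q+\lambda.$$
Hence $\lVert\tilde f\rVert_q\ge\norm{f}_q$.
\end{proof}

To produce a solution we vary a minimizer along smooth vector fields, in the manner of Jordan, Kinderlehrer and Otto \cite{jko}. The bound \eqref{eq:sandwich} justifies this however fast $\psi$ grows.

\begin{theorem}\label{thm:exact}
The problem \eqref{eq:ode}--\eqref{eq:bc} has exactly one solution $(f,\Delta,\lambda)$, and
$$V_q=\frac1{q-1}\log\int f^q\,d\gamma.$$
The unique optimal law is $f\gamma$; in dimension $d$ it is $f(\langle u,y\rangle)\,\nu(dy)$. The function $\Delta$ is nondecreasing, and $f(y)^{q-1}\sim\lambda c'(m)\,y$ as $y\to+\infty$. In particular the optimal law is not Gaussian, and $V_q<q\delta^2/2$.
\end{theorem}

\begin{proof}
\emph{The minimizer.} By Lemma~\ref{lem:reduce}, the feasible densities form a nonempty closed convex subset of the uniformly convex space $L^q(\nu)$. This set has a unique element $f$ of least norm. The same holds in any dimension, and the proof of Lemma~\ref{lem:reduce}(2) then identifies the $d$-dimensional minimizer as the stated product.

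By Lemma~\ref{lem:clip} and uniqueness, the distribution function $F$ of $Y\sim f\gamma$ satisfies \eqref{eq:sandwich}. Hence
\begin{equation}\label{eq:Delta}
\Phi\big(y+\Delta(y)-m\big)=F(y)
\end{equation}
defines a continuous function $\Delta$ with values in $[0,m]$. The pair $(Y+\Delta(Y),Y)$ is the monotone coupling, so $\int c(\Delta)f\,d\gamma\le1$. Since $\ee Y\ge\delta$, we have $f\not\equiv1$ and so $\norm{f}_q>1$. If the cost were less than $1$, then $(1-\eps)f+\eps$ would be feasible for small $\eps>0$ and would have smaller norm. So the cost equals $1$.

\emph{The equations.} Let $\xi\in C_c^\infty(\R)$, and for small $\eps$ let $f_\eps$ be the density of $Y+\eps\xi(Y)$. A change of variables gives
$$\int f_\eps^q\,d\gamma=\int f(y)^q\left(\frac{\varphi(y)}{\varphi(y+\eps\xi(y))\,(1+\eps\xi'(y))}\right)^{q-1}\gamma(dy).$$
At $\eps=0$ this has derivative $(q-1)A(\xi)$, and the cost $\ee\,c(\Delta(Y)-\eps\xi(Y))$ has derivative $-B(\xi)$, where
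$$A(\xi)=-\int f^q\,(\xi\varphi)'\,dy,\qquad B(\xi)=\int c'(\Delta)f\,\xi\varphi\,dy.$$
If $B(\xi)>0$, then $f_\eps$ is feasible for small $\eps>0$, and so $A(\xi)\ge0$. Also $B\ne0$, because the cost equals $1$. As $A$ and $B$ are linear, it follows that $A=\lambda_0B$ for some $\lambda_0\ge0$. In other words,
$$(f^q)'=\lambda_0\,c'(\Delta)f$$
in the sense of distributions. The right side is nonnegative and locally integrable, so $f$ has a continuous nondecreasing version, and then $f^q\in C^1$. We have $\lambda_0>0$ because $f\not\equiv1$, and $f>0$ because $f$ is nondecreasing and $F>0$ everywhere. This gives the first equation in \eqref{eq:ode}, with $\lambda=\theta\lambda_0$. Now $f\in C^1$ and $\Delta\in C^2$, and differentiating \eqref{eq:Delta} gives the second.

\emph{The limits.} Since $f>0$, the first equation gives $\int_{-\infty}^0c'(\Delta)\,dy<\infty$. Since $\Delta'>-1$, the inequality $\Delta(y)\ge2\eps$ forces $\Delta\ge\eps$ on $[y,y+\eps]$. For fixed $\eps>0$ this cannot happen for arbitrarily negative $y$, so $\Delta(-\infty)=0$.

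Next, $f^{q-1}$ is Lipschitz, so $(1-F(y))/\varphi(y)$ grows at most polynomially as $y\to+\infty$. If $\Delta(y)\le m-\eps$, then \eqref{eq:Delta} gives $1-F(y)\ge\bPhi(y-\eps)$, and $\bPhi(y-\eps)/\varphi(y)$ grows exponentially. So $\Delta(+\infty)=m$, and we have found a solution. By Lemma~\ref{lem:verify} every solution has this same $f$, which determines $\Delta$ through \eqref{eq:Delta} and then determines $\lambda$.

\emph{The shape.} The first equation now gives $f(y)^{q-1}\sim\lambda c'(m)y$. A ratio of Gaussian densities is the exponential of a polynomial, so $f\gamma$ is not Gaussian. By uniqueness, the deterministic shift is strictly suboptimal.

Finally, the logarithmic derivative of the second equation reads
$$\frac{\Delta''}{1+\Delta'}=U+(y+\Delta-m)\Delta',\qquad U:=\frac{\lambda c'(\Delta)}{(q-1)f^{q-1}}+\Delta-m.$$
Suppose $(y_1,y_2)$ is a component of $\{\Delta'<0\}$. It is bounded, because $0\le\Delta\le m$ and $\Delta$ has limits $0$ and $m$. At its endpoints $\Delta'=0$ and $\Delta''(y_1)\le0\le\Delta''(y_2)$, so $U(y_1)\le0\le U(y_2)$. But $U$ is strictly decreasing on $[y_1,y_2]$, because $\Delta$ is strictly decreasing there and $f$ is nondecreasing. This contradiction shows that $\Delta'\ge0$.
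\end{proof}

Thus the optimal transport map is $1$-Lipschitz. It barely moves the far left tail of $\mu$, and it moves the far right tail by almost the whole distance $m$, however small $w$ is.

\section{The case of a large gap}

For the rest of the note $\psi=\psi_2$. Thus $s=w\sqrt{\log2}$, and a displacement $D=m+Z-Y$ is within budget when $\ee\,e^{D^2/w^2}\le2$. Put
$$r=\min\{1,w/\sqrt2\},\qquad b=1-r,\qquad\kappa_q=\frac1{2(1-\theta b^2)}.$$
The results of this section hold for every $\delta>0$, and they match as $\delta/r\to\infty$. The first lemma says that the positive exponential moments of a feasible law are at least those of $N(\delta,b^2)$.

\begin{lemma}\label{lem:mgf}
If $Y$ is feasible, then $\log\ee\,e^{tY}\ge t\delta+t^2b^2/2$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $z=tb$ and $d\qq=e^{zZ-z^2/2}\,d\pp$. Then $\ee_\qq Z=z$ and $\KL(\qq\|\pp)=z^2/2$. The Gibbs variational inequality says that $\ee_\qq G\le z^2/2+\log\ee\,e^G$ whenever $G$ is nonnegative or $\qq$-integrable. Taking $G=D^2/w^2$ gives $\ee_\qq D^2\le s^2+w^2z^2/2$. Hence $\ee_\qq|D|\le s+wz/\sqrt2$, and
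$$\ee_\qq Y\ge\delta+(1-w/\sqrt2)z=\delta+bz,$$
where the equality holds also for $w\ge\sqrt2$ because then $z=0$. Taking $G=tY$ gives $\log\ee\,e^{tY}\ge t(\delta+bz)-z^2/2=t\delta+t^2b^2/2$.
\end{proof}

For the upper bound we contract only the right part of $\mu$. This allows the displacement to have slope as large as $w/\sqrt2$, a slope at which an affine displacement has infinite cost.

\begin{lemma}\label{lem:kink}
Let $1<q\le\infty$, let $0<\beta\le r$, and suppose $\tau:=1-\beta>0$. Then
$$V_q\le\frac{(\delta+\frac32\beta)^2+(\tau^{-1}-\tau)^2}{2(1-\theta\tau^2)}.$$
\end{lemma}

\begin{proof}
Let $z_0=0.3$ and $D_0=(w/\sqrt2)(Z-z_0)_+$. Since $\varphi\le0.4$,
$$\ee\,e^{D_0^2/w^2}=\Phi(z_0)+\frac{\varphi(z_0)}{z_0}\le0.62+\frac43<2.$$
The constant displacement $s$ is also within budget. By convexity, so is the combination of $D_0$ and $s$ with weights $\sqrt2\beta/w$ and $1-\sqrt2\beta/w$, namely
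$$D=s-\beta\sqrt{2\log2}+\beta(Z-z_0)_+.$$
Put $a_0=\delta+\beta\sqrt{2\log2}$ and $a=a_0+\beta z_0\le\delta+\frac32\beta$. Then
$$m+Z-D=\min\{a+\tau Z,\ a_0+Z\},$$
and Lemma~\ref{lem:clip} gives $V_q\le R_q(a+\tau Z)$.

Suppose $q<\infty$ and write $v=1-\tau^2$, so that $1+(q-1)v=q(1-\theta\tau^2)$. Twice the sum of the logarithmic terms in Lemma~\ref{lem:gauss} is
$$-\log(1-v)-\frac{\log(1+(q-1)v)}{q-1}\le\frac v{1-v}-\frac v{1+(q-1)v}=\frac{(\tau^{-1}-\tau)^2}{1-\theta\tau^2}.$$
This gives the required bound on $R_q(a+\tau Z)$, and letting $q\to\infty$ gives it for $R_\infty(a+\tau Z)$.
\end{proof}

\begin{theorem}\label{thm:large}
For all $q\in[1,\infty]$, $w>0$ and $\delta>0$,
$$\kappa_q\,\delta^2\le V_q\le\kappa_q\,(\delta+4r)^2.$$
\end{theorem}

\begin{proof}
For $q=1$ this follows from $V_1=\delta^2/2$, so let $q>1$. For feasible $Y$, Lemma~\ref{lem:mgf} and \eqref{eq:holder} with $g(y)=e^{ty}$ give
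$$\theta R_q(Y)\ge t\delta+\frac{t^2b^2}2-\frac{t^2}{2\theta}.$$
The choice $t=\theta\delta/(1-\theta b^2)$ yields $R_q(Y)\ge\kappa_q\delta^2$.

For the upper bound, apply Lemma~\ref{lem:kink} with $\tau=\max\{b,(\delta+4)^{-1/2}\}$ and $\beta=1-\tau\in(0,r]$. Write $M=\delta+\frac32\beta$. If $\tau=b$, we use
$$(\tau^{-1}-\tau)^2=\beta^2(1+\tau^{-1})^2\le2\beta^2(1+\tau^{-2})\le2\beta\delta+10\beta^2$$
to get $V_q\le\kappa_q(\delta^2+5\beta\delta+\frac{49}4\beta^2)\le\kappa_q(\delta+4r)^2$.

Otherwise $\tau^2=1/(\delta+4)$, and so $\frac12\le\beta<1$. Using $\theta\le1$, then $M^2\le(\delta+3)(\delta+\frac34\beta)$, and then $1\le2\beta$, we get
\begin{align*}
2V_q&\le M^2+\frac{M^2}{\delta+3}+\delta+3\le M^2+2\delta+\tfrac34\beta+3\\
&\le\delta^2+7\beta\delta+\tfrac{63}4\beta^2\le(\delta+4r)^2.
\end{align*}
Since $\kappa_q\ge\frac12$, this completes the proof.
\end{proof}

Gaussian competitors miss the constant $\kappa_q$ whenever $q>1$ and $w<\sqrt{8/3}$. Indeed, if $a+\tau Z$ is feasible with $\tau>0$, then $a\ge\delta$ and $2\ge\ee\,e^{D^2/w^2}\ge\ee\,e^{(1-\tau)^2Z^2/w^2}$. This forces $\tau\ge b':=1-w\sqrt{3/8}>b$. The logarithmic terms in Lemma~\ref{lem:gauss} sum to $R_q(\tau Z)\ge0$, so $R_q(a+\tau Z)\ge\delta^2/(2(1-\theta b'^2))$. This exceeds $\kappa_q\delta^2$ by a factor that does not depend on $\delta$.

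\section{The case of a small gap}

Now suppose $\delta<r$, and put $\Lambda=\sqrt{2\log(r/\delta)}$. Then
\begin{equation}\label{eq:Lambda}
\delta=re^{-\Lambda^2/2}=\sqrt{2\pi}\,r\,\varphi(\Lambda),\qquad r\le\min\{1,s\}.
\end{equation}
Define
$$H_q=\begin{cases}q\delta^2/2&\text{if }q\delta\Lambda\le1,\\ \delta/\Lambda-1/(2q\Lambda^2)&\text{if }q\delta\Lambda>1.\end{cases}$$
This is the cheapest way of splitting the gap between two operations on $\gamma$. A translation covers a distance $a$ at price $qa^2/2$. Deleting the far left tail covers a distance $\eps$ at price about $\eps/\Lambda$, as the next lemma shows.

\begin{lemma}\label{lem:tail}
There is an absolute constant $K$ with the following property. If $\Lambda\ge K$ and $0<\eps\le\delta$, then some law $\rho$ satisfies
$$W_\psi\big(N(s+\eps,1),\rho\big)\le w,\qquad R_\infty(\rho\|\gamma)\le k:=\Big(1+\frac K\Lambda\Big)\frac\eps\Lambda.$$
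\end{lemma}

\begin{proof}
We will take $K\ge12$. By Theorem~\ref{thm:inf} with $s+\eps$ in place of $m$, it is enough to show that $\ee\,c((s+\eps-h_k(Z))_+)\le1$.

Let $y_0=T_k(-\Lambda)$. By the definition of $T_k$,
$$\int_{-\Lambda}^{y_0}\varphi(y)\,dy=(1-e^{-k})\Phi(\Lambda)\le k\le\frac{2\delta}\Lambda.$$
The integral is at least $\min\{h_k(-\Lambda),2\Lambda\}\varphi(\Lambda)$, so \eqref{eq:Lambda} gives $h_k(-\Lambda)\le6r/\Lambda\le1$. The function $h_k$ is decreasing, because $\int_z^{z+h_k(z)}\varphi/\bPhi=k$ and the hazard rate $\varphi/\bPhi$ is increasing. Therefore $h:=h_k(Z)\mathbf 1_{\{Z\ge-\Lambda\}}$ takes values in $[0,6r/\Lambda]\subseteq[0,6s/\Lambda]$. Its mean satisfies
\begin{align*}
\ee\,h=e^k\varphi(y_0)-\varphi(-\Lambda)&\ge\int_{-\Lambda}^{y_0}|y|\varphi(y)\,dy\\
&\ge(\Lambda-1)(1-e^{-k})\Phi(\Lambda)\ge(\Lambda-3)k,
\end{align*}
where we used $1-e^{-k}\ge k(1-1/\Lambda)$ and $\Phi(\Lambda)\ge1-1/\Lambda$. Since $\Lambda\ge K$, it follows that $\ee\,h\ge\eps(1+(K-6)/\Lambda)$.

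By \eqref{eq:Lambda} we have $\eps\le s/\Lambda$. Since $c$ is convex and increasing on $[0,\infty)$ with $c(s)=1$,
$$\ee\,c\big((s+\eps-h_k(Z))_+\big)\le\ee\,c(s+\eps-h)\le1+\eps\,c'(s+s/\Lambda)-c'(s-6s/\Lambda)\,\ee\,h.$$
Finally $c(ts)=2^{t^2}-1$, so $c'(s+s/\Lambda)/c'(s-6s/\Lambda)\le1+K_1/\Lambda$ for all $\Lambda\ge12$, with an absolute constant $K_1$. The choice $K=\max\{12,K_1+6\}$ makes the last display at most $1$.
\end{proof}

For the lower bound we use \eqref{eq:holder} with a truncated linear function. We need an estimate of its norm that stays accurate as the exponent tends to $1$.

\begin{lemma}\label{lem:moment}
Let $\eta>0$ and $g(y)=(1+\eta y)_+$. For $1\le p<\infty$,
$$\log\frac{\norm{g}_p}{\norm{g}_1}\le\frac{p-1}2\,\eta^2(1+3\eta).$$
\end{lemma}

\begin{proof}
Note that $\norm{g}_1\ge1$. For $p\ge2$, Nelson's hypercontractive inequality \cite{nel} gives $\norm{1+\eta y}_p\le\lVert1+\sqrt{p-1}\,\eta y\rVert_2=(1+(p-1)\eta^2)^{1/2}$, which is enough.

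Let $1<p<2$, and put $\zeta=g(Z)/\norm{g}_1-1$, so that $\zeta\ge-1$ and $\ee\,\zeta=0$. For $0<t<1$ we have $(1+t\zeta)^{p-2}\le(1-t\zeta_-)^{-1}\le1+t\zeta_-/(1-t)$. Taylor's formula then gives
\begin{align*}
(1+\zeta)^p&=1+p\zeta+p(p-1)\zeta^2\int_0^1(1-t)(1+t\zeta)^{p-2}\,dt\\
&\le1+p\zeta+\frac{p(p-1)}2\big(\zeta^2+\zeta_-^3\big).
\end{align*}
Let $Z'$ be an independent copy of $Z$. Since $g$ is nondecreasing and $\eta$-Lipschitz, $\ee\,\zeta^2\le\frac12\ee(g(Z')-g(Z))^2\le\eta^2$, and by Jensen $\ee\,\zeta_-^3\le\eta^3\,\ee(Z'-Z)_+^3\le3\eta^3$. Taking expectations and then logarithms proves the claim.
\end{proof}

\begin{theorem}\label{thm:small}
There are absolute constants $C$ and $\Lambda_0$ such that, whenever $\Lambda\ge\Lambda_0$,
$$\Big|\frac{V_q}{H_q}-1\Big|\le\frac C\Lambda\qquad\text{for all }q\in[1,\infty].$$
\end{theorem}

\begin{proof}
By \eqref{eq:Lambda} we have $\delta\Lambda\le1/\Lambda$. In particular $H_1=\delta^2/2=V_1$, so we may assume $q>1$.

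For the upper bound, the deterministic shift gives $V_q\le H_q$ when $q\delta\Lambda\le1$. Otherwise $1/q<1/\Lambda$, so $1/\theta=1+O(1/\Lambda)$. Put $a=1/(q\Lambda)$ and $\eps=\delta-a>0$, and translate the law $\rho$ of Lemma~\ref{lem:tail} by $a$. The result is feasible, and its density with respect to $\gamma$ is at most $e^ke^{ay-a^2/2}$. Hence
$$V_q\le\frac k\theta+\frac1{2q\Lambda^2}\le\big(1+O(1/\Lambda)\big)\Big(\frac\eps\Lambda+\frac1{2q\Lambda^2}\Big)=\big(1+O(1/\Lambda)\big)H_q.$$

For the lower bound, put $\eta_0=\min\{q\delta,1/\Lambda\}$, so that
\begin{equation}\label{eq:H}
H_q=\eta_0\delta-\frac{\eta_0^2}{2q},\qquad\frac{\eta_0^2}q\le\eta_0\delta\le2H_q.
\end{equation}
Let $\eta=\theta\eta_0\le1/\Lambda$ and $g(y)=(1+\eta y)_+$. Let $Y$ be feasible, with distribution function $F$ satisfying \eqref{eq:sandwich}. Then $\Phi-F\ge0$ and $\int(\Phi-F)\,dy=\ee Y\ge\delta$. Little of this integral lies to the left of $-\Lambda$:
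$$\int_{-\infty}^{-\Lambda}(\Phi-F)\,dy\le\int_{-\Lambda-m}^{-\Lambda}\Phi(y)\,dy\le\min\{m,1\}\frac{\varphi(\Lambda)}\Lambda\le\frac{2\delta}\Lambda.$$
The first step uses \eqref{eq:sandwich}, and the second uses $\Phi(y)\le\varphi(y)/|y|$ for $y<0$. The third uses \eqref{eq:Lambda} and $\min\{m,1\}\le3r$, which holds because either $r=1$ or $m=\delta+r\sqrt{2\log2}$. Consequently
$$\ee\,g(Y)-\norm{g}_1=\eta\int_{-1/\eta}^\infty(\Phi-F)\,dy\ge\eta\delta\Big(1-\frac2\Lambda\Big).$$
Since $\norm{g}_1\le1+\eta$ and $\eta\delta\le\eta\le1/\Lambda$, this gives $\log(\ee\,g(Y)/\norm{g}_1)\ge\eta\delta(1-O(1/\Lambda))$. Now apply \eqref{eq:holder} and Lemma~\ref{lem:moment} with $p=1/\theta$, and divide by $\theta$. As $(p-1)\theta=1/q$, we obtain
$$R_q(Y)\ge\eta_0\delta\big(1-O(1/\Lambda)\big)-\frac{\eta_0^2}{2q}\Big(1+\frac3\Lambda\Big).$$
By \eqref{eq:H}, the right side is $(1-O(1/\Lambda))H_q$.
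\end{proof}

Combining the two regimes gives the order of magnitude for all parameters.

\begin{corollary}\label{cor:all}
For all $q\in[1,\infty]$, $w>0$ and $\delta>0$,
$$V_q\asymp\min\{q,q_*\}\,\delta^2,\qquad q_*=\frac1r+\frac1{\delta\sqrt{\log(e+r/\delta)}}.$$
\end{corollary}

\begin{proof}
Choose an absolute constant $t_0\in(0,1)$ such that $\delta\le t_0r$ implies $\Lambda\ge\max\{\Lambda_0,2C\}$. If $\delta\le t_0r$, then $q_*\asymp1/(\delta\Lambda)$, and Theorem~\ref{thm:small} gives $V_q\asymp H_q\asymp\min\{q\delta^2,\delta/\Lambda\}$. If $\delta>t_0r$, then $q_*\asymp1/r$, and Theorem~\ref{thm:large} gives $V_q\asymp\kappa_q\delta^2$. The quantity $1-\theta b^2=1/q+\theta r(2-r)$ lies between $\max\{1/q,r\}$ and $1/q+2r$, so $\kappa_q\asymp\min\{q,1/r\}$.
\end{proof}

\end{document}
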